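# A Short Proof of the LMI Design Theorem for Multivariable Generalized Super-Twisting Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geromel, Nunes and Hsu gave Linear Matrix Inequalities (LMIs) for designing a Multivariable Generalized Super-Twisting Algorithm (MGSTA) for linear time-invariant plants with internal dynamics and polytopic uncertainty. Their theorem states that, if the LMIs are feasible and the disturbance derivative respects the design bound, then the closed loop is globally asymptotically stable with a guaranteed quadratic cost. This paper gives a short, elementary proof. Each LMI is evaluated at a single vector, and a first-crossing argument turns the outcome into one estimate containing both conclusions. No auxiliary matrix inequality, Schur complement or nonsmooth calculus is needed. All Filippov solutions are covered, including their motion on the sliding surface. Under the same hypotheses, the argument also gives exponential convergence and a second-order sliding mode in finite time.

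## 1 Introduction

The super-twisting algorithm of Levant [6] rejects Lipschitz disturbances with a continuous control signal. Moreno [7] generalized it by adding linear terms, and Moreno and Osorio [8] analyzed it with Lyapunov functions that are quadratic after a square-root change of coordinates. The multivariable version based on the unit vector is due to Nagesh and Edwards [9].

Full matrix gains for an uncertain input matrix were designed through LMIs by Geromel, Nunes and Hsu in [3]. In [4], the same authors treated plants with internal dynamics and uncertainty in every matrix. Their main result, Theorem 3 of [4], is the subject of this paper. Less conservative LMIs were recently obtained by Nunes and Hsu [10] for plants without internal dynamics. We know of no proof of the theorem of [4] other than the original one.

That proof has three stages. First, the derivatives of two functions $v$ and $V$, one per subsystem, are bounded by means of Young's inequality and a family of nonlinear matrix inequalities. Next, $\max\{v,V\}$ is differentiated by Danskin's theorem. Finally, the matrix inequalities are converted into LMIs.

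The sliding surface $\sigma=0$, where $V$ is not differentiable, receives no separate analysis in [4]. Without internal dynamics, it can be handled by noting that trajectories cross it immediately, except at the origin [8], [10]. With internal dynamics this is no longer true, since trajectories slide on the surface while the internal state decays.

The present proof starts from the LMIs themselves and rests on two observations.

- Evaluated at suitable vectors, the LMIs give two scalar inequalities that hold at every state, including $\sigma=0$. The second one shows that sliding is impossible while $V>v$.
- Stability and cost follow from a single bound, which needs checking only at the first instant at which it could fail. At that instant, either the smooth function $v$ is the larger one, or $\sigma\ne0$ just before. Ordinary derivatives suffice in both cases.

The LMIs, the two subsystems, the functions $v$ and $V$, and the use of their maximum are taken from [4]. Maxima of Lyapunov functions appear earlier in small-gain theory [5]. Evaluating a multiplier LMI at a vector is the easy direction of the S-procedure [1], first-crossing arguments are classical [11], and the treatment of isolated zeros of $\sigma$ adapts the crossing argument mentioned above. The contribution here is the choice of vectors, the exclusion of sliding when $V>v$, and the shorter proof that results.

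Section 2 describes the closed loop. Section 3 recalls the LMIs and derives the two scalar inequalities. The theorem is stated and proved in Section 4. Section 5 deduces finite-time sliding, and Section 6 concludes.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\mathrm{He}(M)=M+M^T$, and $\mathbb K=\{1,\dots,N\}$. A bullet stands for a block determined by symmetry. The column obtained by stacking vectors $y_1,\dots,y_k$ is $(y_1,\dots,y_k)$. To *evaluate* an inequality $M<0$ at a vector $y$ is to infer $y^TMy\le0$, and similarly for $M>0$.

## 2 Problem statement

The plant is

$$
\dot\zeta=A\zeta+E\sigma,\qquad \dot\sigma=C\zeta+D\sigma+Bu+f(t) \tag{1}
$$

with $\zeta\in\mathbb R^r$, $\sigma\in\mathbb R^n$ and $u\in\mathbb R^m$. For a given $\alpha>0$, the MGSTA is

$$
u=K_0\zeta+cK_1\sigma+K_2\eta,\qquad \dot\eta=c^2\sigma,\qquad c=\frac1{\sqrt{\|\sigma\|}}+\alpha. \tag{2}
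$$

Performance is measured by $\int_0^\infty\xi^T\xi\,dt$, where $\xi=(H+JK_0)\zeta\in\mathbb R^q$ and $H,J$ are given weights. For a given $\gamma>0$, we assume the following.

**(A1)** The constant tuple $(A,E,C,D,B)$ lies in the convex hull $\mathbb M$ of the vertices $(A_i,E_i,C_i,D_i,B_i)$, $i\in\mathbb K$.

**(A2)** The disturbance $f$ is locally absolutely continuous, and $d=(BK_2)^{-1}\dot f$ satisfies

$$
\|d(t)\|\le\gamma^{-1}\quad\text{for almost all }t\ge0. \tag{3}
$$

The invertibility of $BK_2$ will be deduced algebraically from the LMIs. Assumption (A2) includes the disturbances of [4], which are smooth with $\|\dot f\|\le\delta=\|(BK_2)^{-1}\|^{-1}\gamma^{-1}$. The other assumptions of [4], that $A$ is Hurwitz and $B$ has full row rank, need not be imposed separately.

Let $\phi=c\sigma$, extended continuously by $\phi=0$ at $\sigma=0$, and put

$$
z=\eta+(BK_2)^{-1}f,\qquad x=(\sigma,z),\qquad \chi=(\phi,z).
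$$

The vector $\chi$ is written $R(\sigma)x$ in [4]. With $K=[K_1\ K_2]$ and $C_0=C+BK_0$, the closed loop consists of the linear subsystem $\mathcal S_L$,

$$
\dot\zeta=A\zeta+E\sigma, \tag{4}
$$

and the nonlinear subsystem $\mathcal S_N$,

$$
\dot\sigma=C_0\zeta+D\sigma+BK\chi, \tag{5}
$$

$$
\dot z=c\phi+d. \tag{6}
$$

The right-hand sides grow at most linearly, so Filippov solutions exist and extend to all $t\ge0$ [2, §7]. They are locally absolutely continuous and satisfy (6) for almost all $t$ with $\sigma(t)\ne0$. The right-hand sides of (4) and (5) are continuous. Hence $\zeta$ and $\sigma$ are continuously differentiable, and these two equations hold at every instant. No other property of solutions is used.

## 3 LMI-based conditions

Let $G_0=[I_n\ 0]$, $F_0=[0\ I_n]^T$, $A_0=F_0G_0$ and $B_{0i}=G_0^TB_i$. The unknowns are a scalar $\theta$, symmetric matrices $Q\in\mathbb R^{r\times r}$ and $X\in\mathbb R^{2n\times2n}$, matrices $W\in\mathbb R^{m\times r}$ and $Y\in\mathbb R^{m\times2n}$, and $Z_d=\mathrm{diag}(\mu I_n,\beta I_n,\pi I_n,\kappa I_n)$. Write

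$$
U=\begin{bmatrix}G_0/2\\F_0^T\\G_0\\G_0\end{bmatrix},\qquad
L_i=\begin{bmatrix}B_iY\\\gamma^{-1}G_0X\\\alpha^{-1}D_iG_0X\\0\end{bmatrix}.
$$

Let $\rho>0$ and an initial state $(\zeta_0,x_0)$ be given, and let $\chi_0$ be the value of $\chi$ at $x_0$. The design conditions (52)–(55) of [4] are, for all $i\in\mathbb K$,

$$
\begin{bmatrix}\mathrm{He}(A_0X+B_{0i}Y)+\rho X+U^TZ_dU&\bullet\\L_i&-Z_d\end{bmatrix}<0, \tag{7}
$$

$$
\begin{bmatrix}\mathrm{He}(A_iQ)+\rho Q&\bullet&\bullet\\\alpha^{-1}XG_0^TE_i^T&-\rho X&\bullet\\HQ+JW&0&-I_q\end{bmatrix}<0, \tag{8}
$$

$$
\begin{bmatrix}\rho Q&\bullet&\bullet\\C_iQ+B_iW&\kappa I_n&\bullet\\HQ+JW&0&\alpha I_q\end{bmatrix}>0, \tag{9}
$$

$$
\begin{bmatrix}\theta&\bullet\\\zeta_0&Q\end{bmatrix}>0,\qquad
\begin{bmatrix}\theta&\bullet\\\chi_0&X\end{bmatrix}>0. \tag{10}
$$

Throughout this section, fix a feasible point and set $K_0=WQ^{-1}$ and $K=YX^{-1}$. The diagonal blocks show that $Q$, $X$ and $Z_d$ are positive definite.

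The inequalities are strict and finite in number. We can therefore fix $\varepsilon>0$ such that they remain true after adding $(\varepsilon/\alpha)X$ to the first diagonal block of (7) and $\varepsilon Q$ to that of (8). **From now on, (7) and (8) include these terms.** The inequalities are affine in the plant matrices, so they hold for every plant in $\mathbb M$, and we drop the index $i$.

### 3.1 Lyapunov function candidates

As in [4], let

$$
v=\zeta^TQ^{-1}\zeta,\qquad V=\chi^TX^{-1}\chi,\qquad \nu=\max\{v,V\}. \tag{11}
$$

For $\sigma\ne0$, put $\hat\sigma=\sigma/\|\sigma\|$ and $a=\alpha/c$. For $\sigma=0$, put $\hat\sigma=0$ and $a=0$. In both cases $0\le a<1$. Define $p_1,p_2,g\in\mathbb R^n$ by

$$
p=(p_1,p_2)=X^{-1}\chi,\qquad g=\Big(I_n-\tfrac12(1-a)\hat\sigma\hat\sigma^T\Big)p_1. \tag{12}
$$

Thus $g$ is $p_1$ with its component along $\sigma$ shortened by at most one half. At every state,

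$$
\|g\|\le\|p_1\|,\qquad \|g-p_1\|\le\tfrac12\|p_1\|,\qquad a\alpha^{-1}\phi=\sigma,\qquad \hat\sigma^T\phi=\|\phi\|. \tag{13}
$$

### 3.2 The linear subsystem $\mathcal S_L$

**Lemma 1.** *Along every closed-loop solution, at every instant,*

$$
\dot v\le\rho(V-v)-\varepsilon v-\xi^T\xi. \tag{14}
$$

**Proof.** Evaluate (8) at $(Q^{-1}\zeta,\ ap,\ \xi)$. Since $a\alpha^{-1}G_0Xp=\sigma$ and $(HQ+JW)Q^{-1}\zeta=\xi$, this gives

$$
2\zeta^TQ^{-1}(A\zeta+E\sigma)+(\rho+\varepsilon)v-\rho a^2V+\xi^T\xi\le0.
$$

The first term is $\dot v$, and $a^2\le1$. $\square$

### 3.3 The nonlinear subsystem $\mathcal S_N$

The following function of $(\zeta,x)$ is defined everywhere:

$$
\Psi=2g^T(C_0\zeta+D\sigma+BK\chi)+2p_2^T\phi+2\gamma^{-1}\|p_2\|\,\|\phi\|. \tag{15}
$$

Off the sliding surface it controls $\dot V$, and on the surface it controls $\dot\sigma$.

**Lemma 2.** *At every state $(\zeta,x)$,*

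$$
\Psi\le\rho(v-V)-\alpha^{-1}(\varepsilon V+\xi^T\xi). \tag{16}
$$

*Moreover, along every solution of $\mathcal S_N$ with a continuous input $\zeta$ and with $d$ satisfying (3):*

*(i) $\dot V\le c\,\Psi$ for almost all $t$ with $\sigma(t)\ne0$;*

*(ii) every zero of $\sigma(\cdot)$ at which $V>v$ is isolated.*

**Proof.** Since $Xp=\chi$ and $Yp=K\chi$, we have

$$
Up=(\tfrac12p_1,\ p_2,\ p_1,\ p_1),\qquad Lp=(BK\chi,\ \gamma^{-1}\phi,\ \alpha^{-1}D\phi,\ 0).
$$

Evaluate (7) at $(p,h)$, where $h=(g-p_1,\ \|p_2\|\hat\sigma,\ ag,\ 0)$:

$$
2p_1^TBK\chi+2p_2^T\phi+2h^TLp+\big[(Up)^TZ_dUp-h^TZ_dh\big]\le-(\rho+\varepsilon/\alpha)V.
$$

By (13), none of the first three blocks of $h$ is longer than the matching block of $Up$. The bracket is therefore at least $\kappa\|p_1\|^2\ge\kappa\|g\|^2$. Also by (13),

$$
h^TLp=(g-p_1)^TBK\chi+\gamma^{-1}\|p_2\|\,\|\phi\|+g^TD\sigma.
$$

Consequently,

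$$
\Psi-2g^TC_0\zeta+\kappa\|g\|^2\le-(\rho+\varepsilon/\alpha)V. \tag{17}
$$

Evaluating (9) at $(Q^{-1}\zeta,\ -g,\ -\alpha^{-1}\xi)$ gives

$$
2g^TC_0\zeta-\kappa\|g\|^2\le\rho v-\alpha^{-1}\xi^T\xi. \tag{18}
$$

The sum of (17) and (18) is (16).

(i) For $\sigma\ne0$, the Jacobian of $\phi$ is $cI_n-\frac12(c-\alpha)\hat\sigma\hat\sigma^T$, which is $c$ times the symmetric matrix defining $g$. Hence

$$
\dot V=2p_1^T\dot\phi+2p_2^T\dot z=2c\,g^T\dot\sigma+2c\,p_2^T\phi+2p_2^Td.
$$

Since $c\|\phi\|=(1+\alpha\sqrt{\|\sigma\|})^2\ge1$, we have $\|d\|\le c\gamma^{-1}\|\phi\|$. Together with (5) and (15), this gives $\dot V\le c\Psi$.

(ii) At such a zero, $2g^T\dot\sigma=\Psi<0$ by (16). Thus $\dot\sigma\ne0$, and the zero is isolated. $\square$

## 4 Robust stability and performance

Theorem 3 of [4] is phrased for the problem of minimizing $\theta$ subject to (7)–(10). The next statement contains it, since it applies to every feasible point.

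**Theorem 1.** *Let $\gamma,\alpha,\rho>0$ and $(\zeta_0,x_0)$ be given. Suppose that (7)–(10) hold for all $i\in\mathbb K$, and set $K_0=WQ^{-1}$ and $K=YX^{-1}$. Then $BK_2$ is nonsingular for every plant in $\mathbb M$. There is $\varepsilon>0$ such that, for all plants and disturbances satisfying (A1)–(A2), every Filippov solution of (4)–(6), from any initial state, satisfies*

$$
e^{\varepsilon t}\nu(t)+\int_0^t\xi^T\xi\,ds\le\nu(0),\qquad t\ge0. \tag{19}
$$

*In particular, the origin is globally asymptotically stable, and every solution starting at $(\zeta_0,x_0)$ has cost $\int_0^\infty\xi^T\xi\,dt\le\nu(0)<\theta$.*

**Proof.** At $\zeta=0$, $\sigma=0$ and any $z\ne0$, the algebraic inequality (16) gives $2g^TBK_2z<0$. So $BK_2$ is nonsingular.

Take $\varepsilon$ from Section 3. Fix a solution and a number $k>0$, and define

$$
b_L(t)=e^{\varepsilon t}v(t)+\int_0^t\xi^T\xi\,ds,\qquad
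b_N(t)=e^{\varepsilon t}V(t)+\int_0^t\xi^T\xi\,ds.
$$

Both functions are continuous and start strictly below the line $\ell(t)=\nu(0)+k(1+t)$. Suppose that one of them reaches the line, and let $t_1>0$ be the first instant at which this happens.

*Case 1: $v(t_1)\ge V(t_1)$.* The differentiable function $b_L$ reaches $\ell$ from below at $t_1$, so $\dot b_L(t_1)\ge k>0$. But at $t_1$, Lemma 1 gives

$$
\dot b_L=e^{\varepsilon t_1}(\dot v+\varepsilon v)+\xi^T\xi\le(1-e^{\varepsilon t_1})\,\xi^T\xi\le0,
$$

a contradiction.

*Case 2: $V(t_1)>v(t_1)$.* Now $b_N(t_1)=\ell(t_1)$. By continuity, and by Lemma 2(ii) if $\sigma(t_1)=0$, there is $t_0<t_1$ such that $V>v$ and $\sigma\ne0$ on $[t_0,t_1)$. On this interval $V$ is locally absolutely continuous. Lemma 2(i), inequality (16) and $c\ge\alpha$ give $\dot V+\varepsilon V\le-\xi^T\xi$, and hence $\dot b_N\le0$, almost everywhere on it. By continuity at $t_1$,

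$$
b_N(t_1)\le b_N(t_0)<\ell(t_0)<\ell(t_1),
$$

again a contradiction.

Both functions therefore stay below $\ell$, and letting $k\to0$ proves (19).

The function $\nu$ is continuous in $(\zeta,x)$ and vanishes at the origin. Since $\|\phi\|\ge\alpha\|\sigma\|$, it is bounded below by a positive multiple of $\|(\zeta,x)\|^2$. Thus $\nu(t)\le e^{-\varepsilon t}\nu(0)$ gives global asymptotic stability. Letting $t\to\infty$ in (19) bounds the cost by $\nu(0)$. Finally, the quadratic forms in (10) are strictly positive at $(1,-Q^{-1}\zeta_0)$ and $(1,-X^{-1}\chi_0)$, respectively. This says that $v<\theta$ and $V<\theta$ at $(\zeta_0,x_0)$. $\square$

The proof uses no result of [4]. The table shows what replaces each part of the original argument, with the numbering of [4] in the middle column.

| Task | In [4] | Here |
|---|---|---|
| Bound $\dot v$ and $\dot V$ | Four Young bounds in (26)–(28), and matrix inequalities (17), (30), (31) | One vector for each of three LMIs |
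| Stability | Danskin's theorem and a nonsmooth Lyapunov argument (Theorem 1) | First crossing of a line |
| Cost | A second pass with enlarged inequalities and Schur complements (Theorem 2) | The same crossing |
| Pass to the LMIs | Change of variables and congruences (Section 5) | No step needed |
| Invertibility of $BK_2$ | Assumed, with reference to earlier work | Inequality (16) at $\zeta=0$, $\sigma=0$ |
| The surface $\sigma=0$ | Not analyzed | Inequality (16) at $\sigma=0$ |

The same argument also lowers the cost bound. Put $\widetilde V=(\alpha v+V)/(1+\alpha)$, so that $\widetilde V>v$ exactly when $V>v$. On the interval of Case 2 we have $\Psi<0$, and hence

$$
\dot V\le\alpha\Psi\le\alpha\rho(v-V)-\varepsilon V-\xi^T\xi.
$$

Adding $\alpha$ times (14) and dividing by $1+\alpha$ yields $\frac{d}{dt}\widetilde V+\varepsilon\widetilde V\le-\xi^T\xi$. The proof therefore goes through with $\widetilde V$ in place of $V$ in $b_N$ and $\nu$. Under the hypotheses of Theorem 1, the cost is at most $\max\{v(0),\widetilde V(0)\}$, which is smaller than $\nu(0)$ whenever $V(0)>v(0)$.

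## 5 Second-order sliding in finite time

This section is not needed for Theorem 1. It recovers the finite-time property of [4, Section 6] from Lemma 2, using the shift of $z$ introduced there. The strict bound $\|\dot f\|<\delta$ required in that section is unnecessary.

**Corollary 1.** *Under the hypotheses of Theorem 1, including (A1)–(A2), every solution satisfies $\sigma=\dot\sigma=0$ from some finite time on.*

**Proof.** By strictness, (7) also holds with some $\bar\gamma\in(0,\gamma)$ in place of $\gamma$. Put

$$
\bar z=z+(BK_2)^{-1}C_0\zeta,\qquad \bar d=d+(BK_2)^{-1}C_0\dot\zeta.
$$

Then $(\sigma,\bar z)$ solves $\mathcal S_N$ with disturbance $\bar d$ and with zero in place of the input $\zeta$. Theorem 1 and (4) give $\dot\zeta\to0$, so $\|\bar d\|\le\bar\gamma^{-1}$ almost everywhere after some time $t_s$.

Let $\bar V$ be the value of $V$ at $(\sigma,\bar z)$, and apply Lemma 2 on $[t_s,\infty)$ with $\bar\gamma$, $v=0$ and $\xi=0$. On any interval where $\bar V>0$, the zeros of $\sigma$ are isolated. Almost everywhere between them,

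$$
\dot{\bar V}\le-\rho c\bar V\le-\rho\|X\|^{-1/2}\,\bar V^{1/2},
$$

because $1\le c\|\phi\|\le c(\|X\|\bar V)^{1/2}$. By continuity, $\bar V^{1/2}+\frac12\rho\|X\|^{-1/2}t$ is nonincreasing on every such interval. Thus $\bar V$ vanishes no later than $t_s+2\rho^{-1}(\|X\|\bar V(t_s))^{1/2}$ and cannot become positive again. $\square$

## 6 Conclusion

The MGSTA design theorem of Geromel, Nunes and Hsu follows from evaluating each LMI at one vector and applying a first-crossing argument. The scalar inequality that bounds $\dot V$ off the sliding surface also excludes sliding while $V>v$, so the lack of smoothness requires no additional theory. For polytopic plants, feasible LMIs and disturbances within the design bound, the same inequalities give exponential convergence, finite-time sliding and a cost bound that is smaller when $V(0)>v(0)$. The design conditions are unchanged, so these conclusions apply to controllers already computed from them.
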